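# Minimax estimation of the precision matrix in Gaussian factor models by NOVELIST-type estimators

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the minimax rate, in the operator norm, for estimating the inverse of $\Sigma=\Psi+L$ from $n\le p$ independent Gaussian observations. The matrix $\Psi$ is well conditioned, and its rows satisfy $\sum_j|\psi_{ij}|^q\le c_0$ with $0\le q<1$. The matrix $L$ is positive semidefinite, has rank at most $r$, and has non-zero eigenvalues of at least $\theta\ge1$. Nothing else is assumed about $L$, so the decomposition need not be identifiable. The rate is

$$c_0\Big(\frac{\log p}{n}\Big)^{\frac{1-q}{2}}+c_0^{\frac1{2-q}}\Big(\frac{r\log p}{n}\Big)^{\frac{1-q}{2-q}}+\min\Big\{1,\sqrt{\frac{p}{n\theta}}\Big\},$$

provided that the first two terms are at most one. The lower bound needs a condition on the dimension, for which $p\ge n^\beta$ with $\beta>1$ is enough. When the rate is small, it is attained by inverting a weighted average of the sample covariance and a sparse target, as in the NOVELIST estimator of Huang and Fryzlewicz. For unrestricted loadings, the target requires an exhaustive search. For sufficiently small loadings, the original soft-thresholding NOVELIST is itself rate optimal. All tuning uses the parameters of the class.

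## INTRODUCTION

### Importance and challenges

- Portfolio selection and discriminant analysis use a covariance matrix through its inverse. A standard high-dimensional model is $\Sigma=\Psi+L$, where $\Psi$ is sparse and $L$ comes from a few latent factors.
- Huang and Fryzlewicz [1, 2] proposed NOVELIST, a weighted average of the sample covariance and its thresholded version. It needs no eigenanalysis and performs well in their simulations, including non-sparse models. The error bound in [1] concerns sparse $\Sigma$ and is linear in the weight, so it cannot show a gain from mixing.
- This leaves two questions. How well can $\Sigma^{-1}$ be estimated when nothing is assumed about the shape of the loadings? Can a simple weighted average reach that accuracy?

### Existing methods

- **No factors.** Thresholding has rate $c_0(\log p/n)^{(1-q)/2}$ [3]. Cai and Zhou [4] showed that this is minimax, under growth conditions on $p$ and $c_0$.
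- **Scalar $\Psi$.** Cai, Ma and Wu [5] obtained minimax rates in sparse spiked models, including rates for the inverse.
- **Pervasive factors.** Suppose that $r$ is fixed, the loadings are bounded and $\theta\asymp p$. Then POET [6] estimates $\Sigma^{-1}$ at the rate $c_0(\sqrt{\log p/n}+p^{-1/2})^{1-q}$. Weaker factors are studied in [7, 8, 9], under conditions on the loadings.
- **Matrix decomposition.** Convex methods separate sparse and low-rank matrices under incoherence or spikiness conditions [10, 11].

As far as we know, no minimax rate was available when both $\Psi$ and factors of general strength are unknown. Several of the works above allow non-Gaussian or dependent data, which we do not.

### Contribution

We work with independent Gaussian observations, $p\ge n$ and a well-conditioned $\Psi$.

- Theorem 1 gives the rate in the abstract, with no logarithmic gap. Incoherence, bounded loadings and identifiability are all unnecessary for estimating the inverse.
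- Proposition 1 shows why mixing helps. With weight $\sqrt{n/(p\theta)}$ on the sample covariance, the target only has to be accurate on the orthogonal complement of the loadings.
- Corollaries 1 and 2 give ranges of bounded loadings on which explicit thresholded targets are rate optimal.

## METHODS

### Model and notation

We observe independent $X_1,\dots,X_n\sim N_p(0,\Sigma)$ with $p\ge n\ge3$, and put $S=n^{-1}\sum_lX_lX_l^T$. We write $\|A\|$, $\|A\|_F$ and $|A|_\infty$ for the operator, Frobenius and entrywise maximum norms. The Moore–Penrose inverse is $A^+$, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$.

Let $M\ge2$, $c_0\ge2$, $0\le q<1$, $\theta\ge1$, and let $r\ge1$ be an integer. With $0^0=0$, define

$$\mathcal U=\Big\{\Psi:\ M^{-1}I\preceq\Psi\preceq MI,\ \ \sum_j|\psi_{ij}|^q\le c_0\text{ for all }i\Big\}.$$

This is the class of [3] with a bounded spectrum. The factor class is

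$$\mathcal F=\{\Psi+L:\ \Psi\in\mathcal U,\ L\succeq0,\ \operatorname{rank}L\le r,\ \text{all non-zero eigenvalues of }L\text{ are at least }\theta\}.$$

The subclass $\mathcal F_\rho$ also requires $\max_iL_{ii}\le\rho$. The decomposition need not be unique: if $L$ is a large multiple of $e_1e_1^T$, mass can be moved between $L_{11}$ and $\psi_{11}$. We fix any decomposition, and let $Q$ be the orthogonal projector onto $\ker L$.

Put

$$\gamma=\frac pn,\qquad \zeta=\sqrt{\frac{\log p}n},\qquad \omega=\sqrt{\frac p{n\theta}},$$

$$\phi_1=c_0\zeta^{1-q},\qquad \phi_2=c_0^{\frac1{2-q}}(r\zeta^2)^{\frac{1-q}{2-q}},\qquad \phi=\max(\phi_1,\phi_2).$$

The positive constants $c,C,C_0,C_1$ depend only on $M$, and $c,C$ may change from line to line. In a hypothesis such as $\omega\le c$, the constant is sufficiently small.

### NOVELIST estimator with a general target

For a symmetric target $T$, let

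$$\hat\Sigma^N(\delta,T)=(1-\delta)S+\delta T.\tag{1}$$

Let $\operatorname{soft}_\lambda$ apply $z\mapsto\operatorname{sign}(z)(|z|-\lambda)_+$ to every entry. We use three targets.

- **Thresholded target.** $T_1=\operatorname{soft}_\lambda(S)$. This gives the estimator of [1].

- **Filtered target.** $T_2=\operatorname{soft}_\lambda(\tilde S)$, where
$$\tilde S=S\big\{I+(S/\sqrt{\gamma\theta})^{\lceil\log n\rceil}\big\}^{-1}.$$
This rational function of $S$ approximates the residual covariance used by POET. It needs neither eigenvectors nor the number of factors. A different spectral filter is used to remove latent factors in [12].

- **Fitted target.** Put
$$\tau=\max\{\zeta,(r\zeta^2/c_0)^{1/(2-q)}\},\qquad s=\lceil c_0\tau^{-q}\rceil,$$
so that $\phi=c_0\tau^{1-q}$. The target $T_3$ is built in four steps.

  1. Let $S_1$ be the sample covariance of the first $\lfloor n/2\rfloor$ observations, and $S_2$ that of the remaining $n_2$. Let the $\hat r$ columns of $V$ be orthonormal eigenvectors for the eigenvalues of $S_1$ above $\theta/32$. If $\hat r>r$, set $T_3=I$ and stop. Otherwise put $\hat Q=I-VV^T$.
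  2. Regress the second part of the sample on $V^TX_l$, and form the residual covariance
  $$S^*=\frac{n_2}{n_2-\hat r}\big\{S_2-S_2V(V^TS_2V)^{-1}V^TS_2\big\}.$$
  3. For an index set $J$, let $\hat Q_J$ project onto $\{v:\operatorname{supp}v\subseteq J,\ V^Tv=0\}$. Let $\mathcal W$ consist of the matrices $W$ with $\|W\|_F\le1$ that have one of two forms:
     - $\hat Qzz^T\hat Q$, where $z$ has at most $192rs$ non-zero entries;
     - $\hat QD\hat Q_J$, where $|J|=8r$ and $D$ has at most $16rs$ non-zero entries.

     Define the seminorm $|A|_{\mathcal W}=\sup_{W\in\mathcal W}|\langle W,A\rangle|$.
  4. Let $(T_3,\hat E)$ be a measurable minimiser of $|S^*-T-E|_{\mathcal W}$ over the compact set where $T\in\mathcal U$, $E$ is symmetric, $\operatorname{rank}E\le2r$ and $\|E\|\le C_1\omega$. The constant $C_1$ is fixed in (10) below.

  Step 2 is related to the diversified projections of Fan and Liao [13]. Step 4 is a minimum distance estimate in the manner of Yatracos [14].

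### Motivation: link to penalised regression

The vector $\Sigma^{-1}y$ minimises $\beta^T\Psi\beta-2\beta^Ty+\beta^TL\beta$. When $\theta$ is large, the last term acts as the constraint $L\beta=0$. Hence $\Sigma^{-1}\approx(Q\Psi Q)^+$. The sizes of the factor eigenvalues hardly matter, and neither does the part of $\Psi$ that can be confused with the factors.

The noise in $S$ has norm of order $\gamma$, while its factor eigenvalues are at least of order $\theta$. A weight $1-\delta$ between $1/\theta$ and $1/\gamma$ makes the noise negligible and still enforces the constraint.

## CONSISTENCY AND PROPERTIES

### Consistency

**Proposition 1.** *Let $\Sigma\in\mathcal F$, $\operatorname{rank}L\le n/16$ and $\omega\le c$. With probability at least $1-Ce^{-cn}$, simultaneously for all $\delta\in[1/2,1)$ and all $T$ with $(2M)^{-1}I\preceq T\preceq2MI$,*

$$\|\hat\Sigma^N(\delta,T)^{-1}-\Sigma^{-1}\|\le C\Big\{\underbrace{(1-\delta)\frac pn}_{(A)}+\underbrace{\frac1{(1-\delta)\theta}}_{(B)}+\|Q(T-\Psi)Q\|\Big\}.\tag{2}$$

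### δ and rate of convergence

Terms (A) and (B) both equal $\omega$ at

$$\tilde\delta=1-\sqrt{\frac n{p\theta}}.$$

Write $\hat\Omega_j=\hat\Sigma^N(\tilde\delta,T_j)^{-1}$ for $j=1,2,3$. For a class $\mathcal G$, let

$$\mathcal R(\mathcal G)=\inf_{\hat\Omega}\sup_{\Sigma\in\mathcal G}\mathbb E\|\hat\Omega-\Sigma^{-1}\|,$$

where the infimum is over all estimators.

**Theorem 1.** *Fix $\nu\in(0,1)$. There are constants $c_\nu>0$ and $p_0$, depending only on $\nu$, for which the following hold.*

*(a) If $\phi\le1$, then $\mathcal R(\mathcal F)\le C\{\phi+\min(1,\omega)\}$. When $\phi+\omega\le c$, the estimator $\hat\Omega_3$ attains this bound.*

*(b) If $\phi\le1$, $n\phi^2\le p^\nu$ and $p\ge p_0$, then $\mathcal R(\mathcal F)\ge c_\nu\{\phi+\min(1,\omega)\}$.*

*(c) If $\phi_1\le1$, $n\phi_1^2\le p^\nu$, $p\ge p_0$ and $\rho\ge3\theta/p$, then $\mathcal R(\mathcal F_\rho)\ge c_\nu\{\phi_1+\min(1,\omega)\}$.*

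Given $\phi\le1$, the condition $n\phi^2\le p^\nu$ holds whenever $p\ge n^{1/\nu}$. For a suitable $\nu$, it also holds when $p\asymp n$ and $\phi$ decays polynomially. Under the conditions of (b), there are three regimes.

1. If $\theta=O(p/n)$, no estimator is uniformly consistent.
2. If $p/n\ll\theta\ll p/(n\phi^2)$, the rate is $\sqrt{p/(n\theta)}$.
3. If $\theta\ge p/(n\phi^2)$, the rate is $\phi$. It equals the rate $\phi_1$ of the model without factors as long as $r\le c_0\zeta^{-q}$.

For $q=0$ we have $\phi\asymp\sqrt{c_0(c_0+r)\log p/n}$.

The two explicit targets satisfy the following bound, which does not involve $r$.

**Proposition 2.** *Let $\Sigma\in\mathcal F_\rho$ with $\rho\le M$, and let $C_0$ be sufficiently large. For $T_1$ and $T_2$ use the respective thresholds*

$$\lambda_1=\rho+C_0\zeta,\qquad \lambda_2=C_0\Big(\zeta+\frac{c_0+\sqrt\gamma}{\theta}\Big).$$

*Let $j\in\{1,2\}$ and suppose that $c_0\lambda_j^{1-q}+\omega\le c$. Then, with probability at least $1-C/p$, we have $(2M)^{-1}I\preceq T_j\preceq2MI$ and*

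$$\|\hat\Omega_j-\Sigma^{-1}\|\le C(c_0\lambda_j^{1-q}+\omega).$$

*The same bound holds in expectation if $\hat\Omega_j$ is replaced by $I$ whenever it is undefined or has norm above $4M$.*

In Scenarios 1 and 2 we use this replacement. We assume the conditions of Theorem 1(c), together with $\rho\le M$ and $\phi_1+\omega\to0$. Both corollaries follow by comparing Proposition 2 with Theorem 1(c).

- **Scenario 1.** *Small loadings. (Example: weak factors spread over all the variables.)*

  **Corollary 1.** *If $c_0\rho^{1-q}=O(\phi_1+\omega)$, the original NOVELIST inverse $\hat\Omega_1$ attains the minimax rate $\phi_1+\omega$ on $\mathcal F_\rho$.*

  The condition holds if $\rho=O(\zeta)$. For $q=0$, bounded $c_0$ and $\rho\asymp\theta/p$, it holds throughout $p/n\ll\theta\le pn^{-1/3}$.

  Mixing is essential at this threshold. At $\delta=0$ the estimator is singular when $p>n$. At $\delta=1$, for every $L\ne0$, comparing smallest eigenvalues gives $\|T_1^{-1}-\Sigma^{-1}\|\ge1/(2M)-1/\theta$ on the event of Proposition 2.

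- **Scenario 2.** *Bounded loadings. (Examples: pervasive factors, sector factors, or both.)*

  **Corollary 2.** *The estimator $\hat\Omega_2$ attains the minimax rate $\phi_1+\omega$ on $\mathcal F_\rho$ in each of the following cases.*
  1. *$\sqrt p+c_0\sqrt n=O(\theta)$.*
  2. *$q=0$ and $\theta\ge c_0^4$.*

  In the first case $\lambda_2=O(\zeta)$. In the second, $c_0(c_0+\sqrt\gamma)/\theta\le2\omega$. Since $\phi_1\le1$ implies $c_0\le\sqrt n$, the first case includes $\theta\asymp p$. When $p\ge n^2$, it includes every $\theta\ge p/n$.

- **Scenario 3.** *Arbitrary loadings. (Example: factors concentrated on a few variables with very large variances.)*

  **Corollary 3.** *If $r=O(c_0\zeta^{-q})$, $\theta\ge p/\log p$ and $\phi_1\to0$, then $\hat\Omega_3$ has risk $O\{c_0(\log p/n)^{(1-q)/2}\}$ uniformly on $\mathcal F$.*

  This is Theorem 1(a) with $\omega\le\zeta$ and $\phi_2=O(\phi_1)$. The rate of POET therefore remains attainable with no bound on the loadings and no incoherence.

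## DISCUSSION AND SUMMARY

### Advantages and disadvantages

- **Generality.** Theorem 1(a) uses only the rank of $L$ and its smallest non-zero eigenvalue. The factor strengths may be arbitrarily unequal.
- **Simplicity.** The targets $T_1$ and $T_2$ are explicit and need no eigenanalysis.
- **Computation.** The target $T_3$ uses eigenvectors and an exhaustive search. We do not know whether a polynomial-time estimator attains the rate on all of $\mathcal F$.
- **Tuning.** The weight and the targets depend on the parameters of the class. We prove nothing about cross-validation and report no simulations.

### δ close to 1

The weight $\tilde\delta$ tends to one when $\omega\to0$, but Scenario 1 shows that it cannot be replaced by one. It is chosen for the inverse. It shrinks the factor eigenvalues heavily, so it is not intended for estimating $\Sigma$ itself.

## APPENDIX: PROOFS

### Standard facts

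We use the following results; see [15, 16, 17].

**(F1)** For a standard Gaussian vector $g$ and a fixed matrix $A$, we have $|g^TAg-\operatorname{tr}A|\le C(\|A\|_F\sqrt x+\|A\|x)$ with probability at least $1-2e^{-x}$. In particular, let $\hat\Gamma$ be the sample covariance of $m$ independent $N(0,\Gamma)$ vectors, and fix $W$. With the same probability,

$$|\langle W,\hat\Gamma-\Gamma\rangle|\le C\|\Gamma^{1/2}W\Gamma^{1/2}\|_F\big(\sqrt{x/m}+x/m\big).$$

**(F2)** The singular values of an $m\times d$ standard Gaussian matrix, $d\le m$, lie within $\sqrt d+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$.

**(F3)** The unit sphere of a $d$-dimensional Euclidean space has a subset of at most $9^d$ points on which every linear or quadratic form attains at least half its maximum absolute value.

**(F4)** Orthogonal projectors of equal rank satisfy $\|P-P'\|=\|(I-P)P'\|$.

**(F5)** (Fano.) Suppose that $N\ge16$ parameters are pairwise at least $\varepsilon$ apart, and that each sampling law has Kullback–Leibler divergence at most $\frac14\log N$ from a common law. Then the minimax risk is at least $\varepsilon/4$.

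### Proof of Proposition 1

**Lemma 1.** *Let $T,T'$ be symmetric with spectra in $[(2M)^{-1},2M]$, and let $Q,Q'$ be orthogonal projectors.*

*(a) If $L\succeq0$ has kernel $\operatorname{range}Q$ and non-zero eigenvalues of at least $\ell$, then $\|(T+L)^{-1}-(QTQ)^+\|\le C/\ell$.*

*(b) $\|(QTQ)^+-(Q'T'Q')^+\|\le C\{\|Q-Q'\|+\|Q(T-T')Q\|\}$.*

*Proof.* (a) Use blocks corresponding to the range of $Q$ and its complement. Block inversion gives

$$(T+L)^{-1}-(QTQ)^+=R\,(L_{22}+T_{22}-T_{21}T_{11}^{-1}T_{12})^{-1}R^T,\qquad R=\begin{pmatrix}-T_{11}^{-1}T_{12}\\ I\end{pmatrix}.$$

The matrix inverted in the middle is at least $\ell I$, and $\|R\|\le C$.

(b) We have $(QTQ)^+=(QTQ+I-Q)^{-1}-(I-Q)$, and the matrix inverted here is at least $(2M)^{-1}I$. Apply $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$. ∎

**Lemma 2.** *Let $r_0=\operatorname{rank}L\le n/16$, $\omega\le c$ and $\bar\gamma=\operatorname{tr}\Psi/n$. We can write $S=YY^T+ZZ^T$, where $Y$ is $p\times r_0$, and $Z$ is independent of $Y$ with $n-r_0$ independent $N(0,\Psi/n)$ columns. Let $P_Y$ project onto the range of $Y$. With probability at least $1-Ce^{-cn}$,*

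$$Y^TY\succeq\frac\theta{16}I,\qquad \|I-P_Y-Q\|\le C\omega,\qquad \|Z\|^2+\|QSQ\|\le C\gamma,\tag{3}$$

$$\|Z^TZ-\bar\gamma I\|\le C\sqrt\gamma,\qquad\|P_YZ\|\le C.\tag{4}$$

If $r_0=0$, the blocks involving $Y$ are absent here and below.

*Proof.* Write $L=BB^T$ with $B$ of size $p\times r_0$. Realise the data as

$$n^{-1/2}(X_1,\dots,X_n)=BF+U,$$

where $F$ and $U$ are independent, with independent $N(0,I/n)$ and $N(0,\Psi/n)$ columns respectively. Choose an orthogonal matrix $(O_1,O_2)$, depending only on $F$, such that $O_2$ has $n-r_0$ columns and $FO_2=0$. Put $Y=BFO_1+UO_1$ and $Z=UO_2$. Rotation invariance gives the distributional claims.

For a fixed unit vector $y$, the variable $\|Uy\|^2$ has the law of $g^T\Psi g/n$. By (F1) with $x=4n$ and (F3), $\|U^TU-\bar\gamma I\|\le C\sqrt\gamma$. Hence $\|U\|^2\le C\gamma$. Since $QB=0$, this gives the last part of (3) and the first part of (4).

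By (F2), the smallest singular value of $F$ is at least $1/2$. That of $Y$ is therefore at least $\sqrt\theta/2-C\sqrt\gamma\ge\sqrt\theta/4$. It follows that

$$\|QP_Y\|\le4\|QY\|/\sqrt\theta\le C\omega,$$

and (F4) completes (3). Finally, $P_Y\Psi^{1/2}$ has rank $r_0$ and norm at most $\sqrt M$. Applying (F2) conditionally on $Y$ bounds $\|P_YZ\|$. ∎

*Proof of Proposition 1.* Work on the event (3), and put $a=1-\delta$ and $Q_Y=I-P_Y$. The matrices $\hat\Sigma^N(\delta,T)$ and $T+aYY^T$ are both at least $(4M)^{-1}I$. They differ by $a(ZZ^T-T)$, so their inverses differ by at most $Ca\gamma$. Lemma 1 gives

$$\|(T+aYY^T)^{-1}-(Q_YTQ_Y)^+\|\le C/(a\theta),$$

$$\|(Q_YTQ_Y)^+-(Q\Psi Q)^+\|\le C\omega+C\|Q(T-\Psi)Q\|,$$

$$\|(Q\Psi Q)^+-\Sigma^{-1}\|\le C/\theta.$$

Add the four bounds and use $2\omega\le a\gamma+1/(a\theta)$. ∎

### Proof of Theorem 1(a)

The next lemma replaces incoherence. The idea is that a sparse matrix can resemble a low-rank matrix only on a small principal submatrix, where the error can be tested directly. We write $I_H$ for the coordinate projector onto $H$.

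**Lemma 3.** *Let $\hat r\le r$ and $K=192rs\le p$. Let $\Delta$ be symmetric with at most $2s$ non-zero entries in each row, and let $E$ be symmetric. Then*

$$\|\hat Q\Delta\hat Q\|\le\Big(1+\sqrt{8s/r}\Big)|\Delta+E|_{\mathcal W}+\|E\|+\frac1{\sqrt r}\max_{|H|=K}\|EI_H\|_F .$$

*Proof.* Suppose that a matrix $A$ has at most $2s$ non-zero entries in each row and columns of length at most $d$. The Cauchy–Schwarz inequality gives

$$\|Ax\|^2\le2s\sum_{i,j}A_{ij}^2x_j^2\le2sd^2\|x\|^2.\tag{5}$$

Put $\eta=|\Delta+E|_{\mathcal W}$. Let $H$ index the $K$ longest columns of $\Delta$, and let $d$ be the smallest of their lengths.

*Step 1: reduction to $H$.* We have $\Delta-I_H\Delta I_H=\Delta I_{H^c}+I_{H^c}\Delta I_H$. By (5) and symmetry, this has norm at most $2\sqrt{2s}\,d$.

The matrix $\hat QI_H\Delta I_H\hat Q$, if non-zero, attains its norm at a unit eigenvector $v=\hat Qz$ with $z$ supported on $H$. Since $vv^T\in\mathcal W$, that norm is at most $\eta+\|E\|+2\sqrt{2s}\,d$. Thus

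$$\|\hat Q\Delta\hat Q\|\le\eta+\|E\|+4\sqrt{2s}\,d.\tag{6}$$

It remains to bound $d$, and we may assume that $d>0$.

*Step 2: a few columns that are far from low rank.* Let $D$ be the $p\times K$ matrix formed by the columns of $\Delta$ in $H$, scaled to unit length. By (5), $\|D^TD\|_F^2\le\|D\|^2\|D\|_F^2\le2sK$.

Draw $J\subset H$ uniformly among the subsets of size $8r$, and let $D_J$ contain the corresponding columns. Then

$$\mathbb E\|D_J^TD_J-I\|_F^2\le\Big(\frac{8r}K\Big)^2\,2sK=\frac{2r}3,\qquad \mathbb E\|EI_J\|_F^2=\frac{\|EI_H\|_F^2}{24s}.$$

By Markov's inequality, some $J$ satisfies both

$$\|D_J^TD_J-I\|_F^2\le2r,\qquad\|EI_J\|_F^2\le\frac{\|EI_H\|_F^2}{8s}.\tag{7}$$

The trace of $D_J^TD_J$ is $8r$. Its $2r$ largest eigenvalues sum to at most $2r+\sqrt{2r}\sqrt{2r}=4r$. So $D_J$ is at Frobenius distance at least $2\sqrt r$ from every matrix of rank at most $2r$.

The non-zero columns of $\Delta I_J$ are those of $D_J$ multiplied by factors of at least $d$, and rescaling columns preserves rank. Hence $\Delta I_J$ is at distance at least $2d\sqrt r$ from every matrix of rank at most $2r$.

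*Step 3: the test.* Put $W_0=\hat Q(\Delta I_J)\hat Q_J$. Both $I-\hat Q$ and $I_J-\hat Q_J$ have rank at most $r$, so $\Delta I_J-W_0$ has rank at most $2r$. Step 2 gives $\|W_0\|_F\ge2d\sqrt r$.

We also have $W_0/\|W_0\|_F\in\mathcal W$, $\langle W_0,\Delta\rangle=\|W_0\|_F^2$ and $W_0=W_0I_J$. Therefore

$$2d\sqrt r\le\|W_0\|_F\le\eta+\|EI_J\|_F .$$

Insert this and (7) into (6). ∎

*Proof of Theorem 1(a).* If $\phi+\omega>c$, the constant estimator $I$ gives the bound. So assume that $\phi+\omega\le c$. Then $\tau\le1$ and $s\le2c_0\tau^{-q}$. The definition of $\tau$ gives $r\zeta^2\le s\tau^2$, and hence

$$\max\{s\zeta,\sqrt{rs}\,\zeta\}\le s\tau\le2\phi.\tag{8}$$

In particular $rs\log p\le4\phi^2n$. The size conditions of Lemmas 2 and 3 therefore hold, and $Ce^{-cn}\le C/p$.

*Step 1: the loading space.* Apply Lemma 2 to $S_1$. By (3), $S_1$ has $r_0$ eigenvalues of at least $\theta/16$, and the others are at most $C\gamma\le\theta/32$. Thus $\hat r=r_0$. Since $S_1\succeq(\theta/32)VV^T$, we have $(\theta/32)\|QV\|^2\le\|QS_1Q\|\le C\gamma$. By (F4),

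$$\|\hat Q-Q\|\le C\omega.\tag{9}$$

From now on we condition on a first part of the sample for which these statements hold.

*Step 2: the residual covariance.* Let

$$\Sigma^*=\Sigma-\Sigma V(V^T\Sigma V)^{-1}V^T\Sigma=(\hat Q\Sigma^{-1}\hat Q)^+,$$

where the second equality is block inversion. This is the conditional covariance of $X_l$ given $V^TX_l$. By Gaussian linear regression, $S^*$ is distributed as the sample covariance of $n_2-r_0\ge n/4$ independent $N(0,\Sigma^*)$ vectors.

Put $E^*=\Sigma^*-\hat Q\Psi\hat Q$. Since $\Sigma^*=\hat Q\Sigma^*\hat Q$,

$$E^*=\hat Q\{L-\Sigma V(V^T\Sigma V)^{-1}V^T\Sigma\}\hat Q,$$

which has rank at most $2r$. Lemma 1 and (9) give $\|\hat Q\Sigma^{-1}\hat Q-(\hat Q\Psi\hat Q)^+\|\le C\omega$. On the range of $\hat Q$, the second matrix has spectrum in $[1/M,M]$. Inverting on that range gives

$$\|E^*\|\le C_1\omega,\qquad\|\Sigma^*\|\le2M.\tag{10}$$

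So $(\Psi,E^*)$ is feasible in the definition of $T_3$.

*Step 3: the noise.* The tests of the first form are indexed by vectors in at most $p^{192rs}$ subspaces of dimension at most $192rs$. Those of the second form lie in at most $p^{8r+32rs}$ linear spaces of dimension at most $16rs$. Apply (F3) in each space and (F1) with $x=Crs\log p\le n$. With probability at least $1-C/p$,

$$|S^*-\Sigma^*|_{\mathcal W}\le C\sqrt{rs}\,\zeta.$$

Every $W\in\mathcal W$ satisfies $W=\hat QW\hat Q$, so $|\Sigma^*-\Psi-E^*|_{\mathcal W}=0$. Minimality of $(T_3,\hat E)$ now gives

$$|T_3-\Psi+\hat E-E^*|_{\mathcal W}\le C\sqrt{rs}\,\zeta.\tag{11}$$

*Step 4: conclusion.* The $q$-th absolute powers of the entries in each row of $T_3-\Psi$ sum to at most $2c_0$. Write $T_3-\Psi=\Delta+\Delta_0$, where $\Delta$ keeps the entries larger than $\tau$ in absolute value. Then $\Delta$ has at most $2s$ non-zero entries in each row.

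Each row of $\Delta_0$ has absolute sum at most $2\phi$ and sum of squares at most $2\phi\tau$. By symmetry and (8),

$$\|\Delta_0\|\le2\phi,\qquad\|\Delta_0I_H\|_F^2\le768\,r\phi^2\quad\text{whenever }|H|=192rs.$$

The matrix $\hat E-E^*$ has rank at most $4r$ and norm at most $2C_1\omega$. Its Frobenius norm is therefore at most $4C_1\sqrt r\,\omega$.

Apply Lemma 3 with $E=\Delta_0+\hat E-E^*$. By (11) and (8),

$$\|\hat Q(T_3-\Psi)\hat Q\|\le C(\sqrt{rs}\,\zeta+s\zeta+\phi+\omega)\le C(\phi+\omega).$$

By (9), the same bound holds with $Q$ in place of $\hat Q$. Proposition 1 is uniform in the target, so $\|\hat\Omega_3-\Sigma^{-1}\|\le C(\phi+\omega)$ with probability at least $1-C/p$.

On the remaining event the loss is at most $3M$, because $T_3\in\mathcal U$ and $\tilde\delta\ge1/2$. Since $1/p\le\zeta\le\phi$, the bound in expectation follows. ∎

### Proof of Theorem 1(b) and (c)

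The first construction is the usual one for spiked models, as in [5]. The second adapts the construction of Cai and Zhou [4]. The third produces the term $\phi_2$. Throughout, $b\in(0,1/10]$ is a small constant depending only on $\nu$, and $p$ is large.

**The term $\min(1,\omega)$.** Let $d=\lfloor p/2\rfloor$. Let $v_0$ be the unit vector that is constant and positive on the last $p-d$ coordinates and zero elsewhere. The Varshamov–Gilbert bound gives at least $e^{d/8}$ unit vectors $z$, with entries $\pm d^{-1/2}$ on the first $d$ coordinates, that are pairwise at least $1$ apart.

Put $t=b\min(1,\omega)$, $v=\sqrt{1-t^2}\,v_0+tz$ and $\Sigma_v=I+\theta vv^T$. These matrices lie in $\mathcal F_{3\theta/p}$. For distinct $v,v'$ we have $t^2/2\le1-(v^Tv')^2\le4t^2$. Therefore

$$\|\Sigma_v^{-1}-\Sigma_{v'}^{-1}\|=\frac\theta{1+\theta}\sqrt{1-(v^Tv')^2}\ge\frac t3 .$$

The divergence between the two sampling laws is

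$$\frac{n\theta^2}{2(1+\theta)}\{1-(v^Tv')^2\}\le2b^2p.$$

By (F5), the risk is at least $t/12$.

**Common choices for the other terms.** For part (b), take $\tau$ as defined earlier. For part (c), take $\tau=\zeta$ and read $\phi_1$ for $\phi$. Put

$$h=\lfloor c_0\tau^{-q}/2\rfloor\ge1,\qquad t=bh\tau.$$

Then $b\phi/4\le t\le1/20$ and $h^2\le n\phi^2\le p^\nu$. In part (b) we also have $rh\le n\phi^2\le p^\nu$.

Consider a symmetric matrix with unit diagonal and at most $h$ other non-zero entries in each row, all equal to $t/h$. It is within $t$ of $I$ in norm. It belongs to $\mathcal U$, because $1+h(t/h)^q\le1+c_0/2\le c_0$.

**The case $\tau=\zeta$.** Take $L=0$ and $d=\lfloor p/3\rfloor$. Call the first $d$ indices left and the next $2d$ right.

Draw $(J_1,\dots,J_d)$ uniformly among the tuples of $h$-subsets of right indices in which no index is used more than $h$ times. Any $d-1$ such sets exhaust at most $d-1$ indices. So these tuples exist, and given the other sets, $J_i$ is a uniform $h$-subset of at least $d$ available indices.

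With independent fair bits $\xi_i\in\{0,1\}$, put

$$\Sigma=I+\frac th\sum_{i=1}^d\xi_i\,(e_i1_{J_i}^T+1_{J_i}e_i^T).$$

Fix $i$ and condition on all $(\xi_j,J_j)$ with $j\ne i$. Each observation is the sum of a Gaussian vector with covariance

$$\tfrac12I+\frac th\,\xi_i(e_i1_{J_i}^T+1_{J_i}e_i^T)$$

and an independent Gaussian vector with known covariance. Removing the second vector can only increase the total variation distance between the laws under $\xi_i=0$ and $\xi_i=1$.

For symmetric $A,A'$ of norm below one, the likelihood ratios of $N(0,I+A)$ and $N(0,I+A')$ to $N(0,I)$ have inner product $\det(I-AA')^{-1/2}$. Let $J,J'$ be independent copies of $J_i$ under the conditional law. The reduced experiment then has

$$1+\chi^2=\mathbb E\Big(1-\frac{4t^2}{h^2}|J\cap J'|\Big)^{-n}\le\mathbb E\,p^{8b^2|J\cap J'|}\le\exp\Big(\frac{h^2}d\,p^{8b^2}\Big).$$

The last step bounds the hypergeometric moment generating function by the binomial one [18]. If $8b^2<1-\nu$, the right side tends to one. The total variation distance is then at most $1/3$, so every real-valued estimator satisfies $\mathbb E|\hat\xi_i-\xi_i|\ge1/3$.

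Let $u$ have entries $(2d)^{-1/2}$ on the right indices and zero elsewhere. The Neumann series shows that the left part of $\Sigma^{-1}u$ is within $2t^2$ of $-t\xi/\sqrt{2d}$. Given $\hat\Omega$, let $\hat\xi$ be the left part of $-\sqrt{2d}\,\hat\Omega u/t$. Then

$$\mathbb E\|\hat\Omega-\Sigma^{-1}\|\ge\frac t{\sqrt2\,d}\sum_i\mathbb E|\hat\xi_i-\xi_i|-2t^2\ge\frac t8 .$$

Together with the first construction, this proves (c), and also (b) when $\tau=\zeta$.

**The case $\tau>\zeta$.** Now $r\zeta^2=c_0\tau^{2-q}\ge h\tau^2$, so $nt^2\le b^2rh\log p$. Put $k=(r+1)h\le2p^\nu$.

Divide the first $k$ indices into $r+1$ blocks of size $h$, with normalised indicator vectors $x_0,\dots,x_r$. For $\theta'\ge\theta$, put

$$w=\frac1{\sqrt{r+1}}\sum_jx_j,\qquad L=\theta'\Big(\sum_jx_jx_j^T-ww^T\Big).$$

This $L$ has rank $r$, and its non-zero eigenvalues equal $\theta'$.

For a $k$-subset $A$ of the remaining indices, divide $A$ into blocks of size $h$, with normalised indicators $y_0,\dots,y_r$. Put

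$$\Psi_A=I+t\sum_j(x_jy_j^T+y_jx_j^T),\qquad\Sigma_A=\Psi_A+L\in\mathcal F.$$

Since $Qx_j=w/\sqrt{r+1}$ and $Qy_j=y_j$, we have, with $z_A=1_A/\sqrt k$,

$$Q\Psi_AQ=Q+t(wz_A^T+z_Aw^T),\qquad(Q\Psi_AQ)^+w=\frac{w-tz_A}{1-t^2}.\tag{12}$$

A uniform $k$-subset meets a given one in more than $k/2$ points with probability at most $2^k\{k/(p-k)\}^{k/2}$. Greedy selection therefore gives $N$ sets with pairwise intersections of at most $k/2$ and

$$\log N\ge\tfrac14(1-\nu)k\log p.$$

For two distinct such sets, $\|z_A-z_{A'}\|\ge1$. By (12) and Lemma 1(a), $\|\Sigma_A^{-1}-\Sigma_{A'}^{-1}\|\ge t/2$ once $\theta'$ is large.

Let $\Sigma_0=I+L$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the divergence of the sampling law under $\Sigma_A$ from that under $\Sigma_0$ is at most

$$\frac n2\big\|\Sigma_0^{-1/2}(\Psi_A-I)\Sigma_0^{-1/2}\big\|_F^2 .$$

As $\theta'\to\infty$, we have $\Sigma_0^{-1/2}\to Q$, and this expression tends to $nt^2$. For large $\theta'$ and small $b$, it is at most $2b^2k\log p\le\frac14\log N$. By (F5), the risk is at least $t/8$. This completes (b). ∎

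### Proof of Proposition 2

We have $r_0\theta\le\operatorname{tr}L\le Mp$, so $r_0/n\le M\omega^2$. Hence Lemma 2 and Proposition 1 apply. The hypothesis also makes $\zeta$ small, so $Ce^{-cn}\le C/p$.

Since $\Sigma_{ii}\le2M$, (F1) gives $|S-\Sigma|_\infty\le C\zeta$ with probability at least $1-C/p$. We work on this event and on (3)–(4).

If $|y-\psi|\le\lambda$, then $|\operatorname{soft}_\lambda(y)-\psi|\le\min(|\psi|,2\lambda)$. Summing along rows, as in [3], gives for $\beta\in[0,1]$ and symmetric $A$

$$|A-\beta\Psi|_\infty\le\lambda\quad\Longrightarrow\quad\|\operatorname{soft}_\lambda(A)-\Psi\|\le2c_0\lambda^{1-q}+(1-\beta)M.\tag{13}$$

For $T_1$ we have $|S-\Psi|_\infty\le\rho+C\zeta\le\lambda_1$, so (13) applies with $\beta=1$. For $T_2$ we shall show that

$$|\tilde S-\beta\Psi|_\infty\le\lambda_2,\qquad\beta=1-r_0/n.\tag{14}$$

In both cases (13) places the spectrum of $T_j$ in $[(2M)^{-1},2M]$, and (2) gives the stated bound. On this event $\|\hat\Omega_j\|\le4M$. The modified estimator has bounded loss elsewhere, which gives the bound in expectation.

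*Step 1: the spectrum of the Gram matrix.* Let $G=(Y,Z)^T(Y,Z)$ and $A=Y^TY-\bar\gamma I$. Since $\bar\gamma\le M\gamma$, (3) gives $A\succeq Y^TY/2$.

By the Courant–Fischer theorem, the $r_0$ largest eigenvalues of $G$ are at least $\theta/16$, and the others are at most $\bar\gamma+C\sqrt\gamma$. For $\mu\le\bar\gamma$, the first block of $G-\mu I$ is positive definite. Its Schur complement is at least

$$Z^TZ-\mu I-2Z^TP_YZ.$$

By (4), this is positive semidefinite for $\mu=\bar\gamma-C\sqrt\gamma$ with $C$ large.

Let $\Pi$ be the spectral projector for the $n-r_0$ smallest eigenvalues of $G$. We have shown that

$$\|(G-\bar\gamma I)\Pi\|\le C\sqrt\gamma.\tag{15}$$

After division by $\sqrt{\gamma\theta}$, the large eigenvalues exceed $e$ and the small ones are below $1/e$. The filter $\{I+(G/\sqrt{\gamma\theta})^{\lceil\log n\rceil}\}^{-1}$ is therefore within $1/n$ of $\Pi$. The rows of $(Y,Z)$ have squared lengths $S_{ii}\le C$, so

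$$|\tilde S-(Y,Z)\Pi(Y,Z)^T|_\infty\le C/n.\tag{16}$$

*Step 2: expansion of $\Pi$.* Put $\Gamma=A^{-1}Y^TZ$. Then $\|\Gamma\|\le\|A^{-1}Y^T\|\,\|P_YZ\|\le C\theta^{-1/2}$. Multiplying the first block row in (15) by $A^{-1}$ gives

$$\|(\Pi_{11},\Pi_{12})+\Gamma(\Pi_{21},\Pi_{22})\|\le C\sqrt\gamma/\theta.\tag{17}$$

Let $\Pi_0=\operatorname{diag}(0,I_{n-r_0})$. By (17) and (F4), $\|\Pi-\Pi_0\|\le C\theta^{-1/2}$. Since

$$(\Pi-\Pi_0)^2=\operatorname{diag}(\Pi_{11},\,I-\Pi_{22}),$$

both of these blocks have norm at most $C/\theta$. Returning to (17), we get $\|\Pi_{12}+\Gamma\|\le C\sqrt\gamma/\theta$. With $R=YA^{-1}Y^T$, (16) becomes

$$|\tilde S-ZZ^T+RZZ^T+ZZ^TR|_\infty\le C(\sqrt\gamma/\theta+1/n).\tag{18}$$

*Step 3: the remaining terms.* The matrix $R$ depends only on $Y$, and $\|R\|\le2$. Conditionally on $Y$, (F1) gives, with probability at least $1-C/p$,

$$|ZZ^T-\beta\Psi|_\infty+|RZZ^T-\beta R\Psi|_\infty\le C\zeta.$$

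Finally, $|R|_\infty\le\|A^{-1}\|\max_iS_{ii}\le C/\theta$, and each column of $\Psi$ has absolute sum at most $Mc_0$. Hence $|R\Psi|_\infty\le Cc_0/\theta$. Together with (18), this proves (14). ∎
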